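# An annealing algorithm for the global solution of smooth min–max–min problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that noisy gradient descent–ascent finds global solutions of min–max–min problems, and of problems with any number of alternations, without convexity or concavity. The objective is a $C^\infty$ function on a product of tori; boxes and finite index sets reduce to this case. At iteration $t$, player $k$ uses the step size $t^{-\alpha_k}$, $0<\alpha_k<1$, and the inverse temperature $c_k\ln t$ (or a lower power of $\ln t$, in which case $c_k=0$). Let $d_k$ be the largest barrier in that player's value function, and let $\alpha_0=1$. If $\alpha_{k-1}-\alpha_k>c_kd_k$ for every $k$, the iterates converge in probability to the set of global solutions. Their density equals the weight function of nested exponential smoothing, up to a uniformly vanishing relative error. The condition is sharp in the worst case: step sizes of this form that solve all problems with barriers at most $D_k>0$ exist if and only if $\sum_kc_kD_k<1$. This extends Hajek's cooling threshold from minimization to nested problems.

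## 1 Introduction

We study the global solution of

$$\min_{z_1}\max_{z_2}\min_{z_3}f(z_1,z_2,z_3),$$

and of the corresponding problem with $m$ alternating operators, where $f$ is infinitely differentiable and each $z_k$ ranges over a torus. This includes the finite problem $\min_x\max_{i\in I}\min_{j\in J}f_{i,j}(x)$ with $C^\infty$ data on a box.

Tsoukalas, Parpas and Rustem [1], following Polak and Royset [2], treat the finite problem by exponential smoothing. They smooth both inner operators and apply steepest descent to the result. The target is a stationary point, and one of the two runs reported in [1] ends at a local minimizer that is not global. They also observe that the same smoothing underlies the convergence theory of simulated annealing. This raises two questions. Can a min–max–min problem be annealed using only gradients of $f$, without evaluating the inner problems or their smoothings? If so, how fast may it be cooled?

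For minimization the answers are classical. Hajek [3] showed on finite spaces that the critical inverse temperature is $(\ln t)/d$, where $d$ is the depth of the deepest non-global local minimum. Diffusions are treated in [4,5] and recursive algorithms in [6].

For min–max problems, descent–ascent with two step sizes is widely used [7], but its guarantees are local. A global solution need not be a critical point of $f$ [8], and the iterates can be attracted to cycles [9]. Global results are known for mean-field dynamics, which converge to mixed equilibria [10], and for the mean-field description of a derivative-free particle method [11]. The closest work comes from statistical physics, where nested Gibbs measures describe systems with several temperatures and widely separated time scales [12,13]. Alberici, Macris and Mingione [14] justify that description for two time scales at fixed temperatures, under logarithmic Sobolev assumptions. We know of no earlier cooling threshold for nested problems.

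In our algorithm all players take simultaneous noisy gradient steps. Player $k$ has step size $t^{-\alpha_k}$ and inverse temperature $c_k\ln t$, or a lower power of $\ln t$ with $c_k=0$. We prove convergence in probability to the global solutions when

$$\alpha_{k-1}-\alpha_k>c_kd_k,\qquad k=1,\dots,m,\qquad \alpha_0=1.\tag{1}$$

Here $d_k$ is the depth of the value function of player $k$, defined in Sect. 2. Each player must therefore satisfy Hajek's condition on the time scale of the preceding player. Three consequences follow.

- One fixed schedule solves every smooth problem with $m$ levels.
- With a common smoothing parameter $c\ln t$, as in [1], the worst-case threshold is $c=1/(d_1+\dots+d_m)$.
- If the inner players are cooled more slowly than logarithmically, every $c_1<1/d_1$ is admissible. When the local minima of the outer value function have distinct values, this bound is exact. It is then the classical threshold for minimizing that function directly.

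The results are asymptotic and give no polynomial complexity bound. The inner inequalities in (1) are shown to be necessary over a class of problems, not for each problem. We do not settle equality in (1) in general.

The main difficulty is that the iteration is not reversible and has no explicit invariant measure. Moreover, the threshold is decided at mountain passes, where the density is very small, so the averaging error must be small relative to the density. We use a multiscale expansion, in the spirit of [15], whose terms are bounded in this relative sense by a maximum principle. We also use the path method of [5], the $L^2$ method of [16] and a variance decomposition of the kind used in [17].

Sect. 2 introduces the nested smoothing and solves two equations for its weights. Sect. 3 gives the algorithm and proves convergence, and Sect. 4 proves sharpness. Sect. 5 treats finite problems and computes the threshold for the example of [1].

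## 2 Smoothing of nested min–max functions

Let $Z_k=(\mathbb R/2\pi\mathbb Z)^{n_k}$, $Z=Z_1\times\dots\times Z_m$, $n=\sum_kn_k$ and $f\in C^\infty(Z)$. We write $z_{\le k}=(z_1,\dots,z_k)$, and similarly $z_{<k}$ and $z_{>k}$. The operators $\nabla_k$ and $\operatorname{div}_k$ act on $z_k$.

Put $s_k=(-1)^{k-1}$ and define

$$\Phi_m=f,\qquad \Phi_{k-1}(z_{<k})=s_k\min_{z_k}s_k\Phi_k(z_{\le k}),\qquad U_k=s_k(\Phi_k-\Phi_{k-1})\ge0.$$

Then $\Phi_0$ is the optimal value and $\Phi_1$ is the outer objective. The set of global solutions is

$$Z^*=\{z:U_1=\dots=U_m=0\}.$$

At a point of $Z^*$ every player makes a globally optimal choice, given the choices of the preceding players.

The *depth* of a continuous function $U$ on a torus is the infimum of the numbers $d\ge0$ such that any two points $x,x'$ are joined by a path on which $U\le\max\{U(x),U(x')\}+d$. It suffices to check this with $x'$ one fixed global minimizer. Set

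$$d_k=\sup_{z_{<k}}\ \operatorname{depth}U_k(z_{<k},\cdot)\le\max f-\min f.$$

For $t\ge2$ the smoothing parameters are

$$\epsilon_k(t)=\beta_k(\ln t)^{\theta_k},\qquad \beta_k>0,\quad 0<\theta_k\le1,\qquad c_k=\lim_{t\to\infty}\frac{\epsilon_k(t)}{\ln t}.\tag{2}$$

The smoothed value functions and their weights are

$$F_m=f,\qquad F_{k-1}=-\frac{s_k}{\epsilon_k}\ln\int_{Z_k}e^{-s_k\epsilon_kF_k}\,dz_k,$$

$$p_k=e^{-s_k\epsilon_k(F_k-F_{k-1})},\qquad \mu=\mu_t=p_1\cdots p_m.$$

Thus $\mu$ is a probability density on $Z$, and $p_k$ is the conditional density of $z_k$ given $z_{<k}$. We write $E_k$ for conditional expectation under $\mu$ given $z_{\le k}$.

For $m=3$, with $\epsilon_2=\epsilon_3=\epsilon$ and sums in place of the inner integrals, $F_1$ is the function $\Phi_\epsilon$ of [1] up to a constant. The product $p_2p_3$ is then the weight $\mu^\epsilon_{i,j}$ in its gradient.

Let $\partial$ denote any finite product, possibly empty, of the operator $t\,\partial/\partial t$ and partial derivatives in $z$. Let $S^\gamma$ be the space of smooth scalar or vector functions $g(t,z)$, defined for large real $t$, such that

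$$\sup_z|\partial g(t,z)|=O(t^{\gamma+\eta})\qquad\text{for every }\partial\text{ and every }\eta>0.$$

Orders add under multiplication, and $\epsilon_k,1/\epsilon_k\in S^0$. All estimates below are for large $t$.

**Proposition 2.1** *The following hold.*

(i) *$\nabla_jF_k=E_k\nabla_jf$ for $j\le k$, and $F_k\to\Phi_k$ uniformly.*

(ii) *$p_k=t^{-c_kU_k+o(1)}$ uniformly, and the $\mu_t$-probability of every neighbourhood of $Z^*$ tends to one.*

(iii) *$\ln p_k\in S^0$, and $E_k$ maps $S^\gamma$ into itself.*

*Proof* Differentiation under the integral gives $\nabla_jF_{k-1}=\int p_k\nabla_jF_k\,dz_k$ for $j<k$, which proves the gradient formula. Hence $F_k$ is Lipschitz, uniformly in $t$. Bound the integral defining $F_{k-1}$ from above by its largest integrand times the volume. Bound it from below by integrating over a ball of radius $1/\epsilon_k$ about a minimizer of $s_kF_k$. This gives

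$$|F_{k-1}-s_k\min_{z_k}s_kF_k|=O(\epsilon_k^{-1}\ln\epsilon_k),$$

and (i) follows by downward induction.

The formula in (ii) follows from (i) and (2). For each $\ell>0$ we also have $p_k\le e^{-\epsilon_k\ell/2}$ on $\{U_k>\ell\}$. Compactness gives the second assertion.

Suppose $F_k\in S^0$, and let $I=\int e^{-s_k\epsilon_kF_k}dz_k$. Then $|\partial I|\le t^{o(1)}I$ for every $\partial$, and $\ln I=O(\ln t)$. Thus $\ln I$, $F_{k-1}$ and $\ln p_k$ belong to $S^0$. By induction this holds for all $k$. It follows that $\partial p_k\in p_kS^0$, and differentiation under the integral proves the assertion about $E_k$. □

In particular $\mu\in S^0$ and $\partial\mu\in\mu S^0$. We fix $K>0$ such that $\mu$ and all $p_k$ are at least $t^{-K}$.

The next two lemmas concern a single level $k$. All functions in them depend only on $(t,z_{\le k})$, and vector fields take values in $\mathbb R^{n_k}$. The first lemma is the only place where depth enters the convergence proof.

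**Lemma 2.2** *Let $\lambda>c_kd_k$. If $g\in S^\gamma$ and $E_{k-1}g=0$, there is $V\in S^{\gamma+\lambda}$ with*

$$\operatorname{div}_k(p_kV)=p_kg.$$

*Moreover, for large $t$, all $z_{<k}$ and all smooth $w$ on $Z_k$,*

$$\operatorname{Var}_{p_k}(w)\le t^\lambda\int p_k|\nabla_kw|^2dz_k.\tag{3}$$

*Proof* Write $x=z_k$ and $y=z_{<k}$, and drop the index from $p_k,c_k,d_k$. Fix $\eta>0$, and let $Q(x)$ be the cube with centre $x$ and a small half-width $\varrho$, independent of $t$.

By a finite partition of unity in $y$, we may assume that $y$ is close to a fixed $y_0$. Put $U=U_k(y_0,\cdot)$. If $\varrho$ and the neighbourhood of $y_0$ are small enough, Proposition 2.1 gives, for every $x$,

$$p=t^{-cU(x)+O(\eta)}\quad\text{on }Q(x).\tag{4}$$

The constants in $O(\eta)$ depend only on $c$.

Let $\omega_0$ be a smooth probability density supported in $(-\varrho,\varrho)$, and let $\omega(x)=\prod_j\omega_0(x^j)$, where $x^j$ are the coordinates of $x$. For $\varphi$ supported inside $Q(0)$, put $T_j\varphi=\omega_0(x^j)\int\varphi\,dx^j$. Define the $j$th component of $B\varphi$ as the primitive in $x^j$, starting from $-\varrho$, of $(1-T_j)T_{j-1}\cdots T_1\varphi$. Then $B\varphi$ is supported in $Q(0)$ and

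$$\operatorname{div}B\varphi=\varphi-\omega\int\varphi.$$

The linear operator $B$ is bounded on $L^2$ and on each $C^j$.

Choose a finite smooth partition of unity $\psi_i$, with $\psi_i$ supported inside $Q(x_i)$, and let $B_i$ be the translate of $B$ to $x_i$. Let $x_*$ minimize $U$. Join $x_i$ to $x_*$ by a smooth path $\Gamma_i$ on which $U\le U(x_i)+d+\eta$, and set

$$W_i(x)=\int_0^1\omega(x-\Gamma_i(s))\,\Gamma_i'(s)\,ds.$$

Then $\operatorname{div}W_i=\omega(\cdot-x_i)-\omega(\cdot-x_*)$. Define

$$g_i=\psi_ipg,\qquad M_i=\int g_i\,dx,\qquad V=\frac1p\sum_i(B_ig_i+M_iW_i).$$

Since $\sum_iM_i=0$, we have $\operatorname{div}(pV)=pg$.

By (4), $g_i$, $M_i$ and all their derivatives are $O(t^{\gamma-cU(x_i)+O(\eta)})$. On the supports of $B_ig_i$ and $W_i$, the function $1/p$ and its derivatives are $O(t^{cU(x_i)+cd+O(\eta)})$. Hence $V\in S^{\gamma+\lambda}$ for small $\eta$.

For (3), fix $(t,y)$ and apply the same construction to $g=w-\int pw$. By (4) and the Cauchy–Schwarz inequality,

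$$\int\frac{|B_ig_i|^2}{p}\le t^{O(\eta)}\int pg^2,\qquad M_i^2\le t^{-cU(x_i)+O(\eta)}\int pg^2.$$

Therefore $\int p|V|^2\le t^\lambda\int pg^2$. Since $\int pg^2=-\int pV\cdot\nabla w$, another application of Cauchy–Schwarz gives (3). □

The second lemma shows that projecting a vector field onto gradients loses no power of $t$, however deep the wells are.

**Lemma 2.3** *For every $V\in S^\gamma$ there is $h\in S^\gamma$ with*

$$\operatorname{div}_k\big(p_k(V-\nabla_kh)\big)=0,\qquad E_{k-1}h=0.$$

*Proof* Keep the notation $x,y,p$. By standard elliptic theory [18], the equation has a unique solution with $\int h\,dx=0$, and this solution is smooth in $(t,y,x)$. It suffices to show that it belongs to $S^\gamma$, since we may then subtract $E_{k-1}h$.

Fix $\eta>0$. Since $|\nabla\ln p|=O(\ln t)$, there is a finite smooth partition of unity $\psi_i$, independent of $(t,y)$, supported in closed cubes $Q_i$ such that

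$$P_i:=\max_{Q_i}p\le t^\eta\min_{Q_i}p.$$

Write $h=\sum_ih_i$, where $h_i$ is the solution for $\psi_iV$.

Applying $\partial$ to the equation for $h_i$ gives $\operatorname{div}(p\nabla\partial h_i)=\operatorname{div}(pW)$. Here $W$ is a linear combination, with coefficients in $S^0$, of derivatives of $\psi_iV$ and of terms $\nabla\partial'h_i$ with $\partial'$ of lower order than $\partial$. Testing with $\partial h_i$ gives $\int p|\nabla\partial h_i|^2\le\int p|W|^2$. By induction on the order,

$$\int p|\nabla\partial h_i|^2dx\le t^{2\gamma+o(1)}P_i\qquad\text{for every }\partial.\tag{5}$$

Restrict (5) to $Q_i$ and use the Sobolev embedding. This shows that the oscillation of $h_i$ on $Q_i$ is $O(t^{\gamma+\eta})$. Outside $Q_i$ we have $\operatorname{div}(p\nabla h_i)=0$. By the maximum principle, $h_i$ attains its global maximum and minimum on $Q_i$. Its integral is zero, so $\sup|h_i|=O(t^{\gamma+\eta})$. Since $\eta$ was arbitrary,

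$$\sup|h|\le t^{\gamma+o(1)}.$$

On the whole torus, (5) together with $p\ge t^{-K}$, $P_i\le t^{o(1)}$ and $\int\partial h\,dx=0$ gives the cruder bound $\sup|\partial h|=O(t^{\gamma+K})$. This exponent does not depend on $\partial$. Now use the interpolation inequality in the variables $(\ln t,z)$, with $\ln t$ in an interval of length one:

$$\|h\|_{C^j}\le C_{j,R}\|h\|_{C^0}^{1-j/R}\|h\|_{C^R}^{j/R}\le t^{\gamma+Kj/R+o(1)}.$$

Since $R$ is arbitrary, $h\in S^\gamma$. □

## 3 A descent–ascent algorithm

The algorithm evaluates one gradient of $f$ per iteration. The functions $F_k$ and $\mu$ appear only in its analysis.

**Algorithm 1** Annealed descent–ascent

1. Choose $\alpha_1,\dots,\alpha_m\in(0,1)$, the parameters (2) and a point $z^2\in Z$. Set $t=2$.
2. Set $a_k=t^{-\alpha_k}$ and $\sigma_k=\sqrt{2a_k/\epsilon_k(t)}$ for each $k$.
3. Draw a standard normal vector $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^n$, independently of the past.
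4. For all $k$ simultaneously, set
$$z_k^{t+1}=z_k^t-s_ka_k\nabla_kf(z^t)+\sigma_k\xi_k\pmod{2\pi}.$$
5. Increase $t$ by one and return to step 2.

We say that the algorithm *solves* $f$ if $\operatorname{dist}(z^t,Z^*)\to0$ in probability from every starting point.

Throughout this section we assume (1), so that $1>\alpha_1>\dots>\alpha_m>0$. We put $a_0=1/t$ and fix $\delta$ with

$$0<\delta<\alpha_m,\qquad \delta<\alpha_{k-1}-\alpha_k-c_kd_k\quad(k=1,\dots,m).\tag{6}$$

**Lemma 3.1** *For large $t$ and all smooth $w$ on $Z$,*

$$\operatorname{Var}_\mu(w)\le t^{1-\delta}\sum_{k=1}^ma_k\int\mu|\nabla_kw|^2.$$

*Proof* Norms are in $L^2(\mu)$. Put $w_k=E_kw$, $Y_k=\|w-w_{k-1}\|^2$ and $q_k=p_{k+1}\cdots p_m$. Since $E_k\nabla_k\ln q_k=0$,

$$\nabla_kw_k=E_k\nabla_kw+E_k[(w-w_k)\nabla_k\ln q_k].$$

Thus $\|\nabla_kw_k\|^2\le2\|\nabla_kw\|^2+t^{o(1)}Y_{k+1}$. Also $Y_k=\|w_k-w_{k-1}\|^2+Y_{k+1}$. Applying (3) with $c_kd_k<\lambda<\alpha_{k-1}-\alpha_k-\delta$, we obtain

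$$a_{k-1}Y_k\le t^{-\delta}\big(a_k\|\nabla_kw\|^2+a_kY_{k+1}\big).$$

Iterate this inequality, using $Y_{m+1}=0$ and $Y_1=\operatorname{Var}_\mu(w)$. □

We next correct $\mu_t$ so that it follows the algorithm to arbitrary polynomial accuracy. Errors will be measured in the spaces

$$\mathcal D_k^\gamma=\{\operatorname{div}_k(a_k\mu V):V\in S^\gamma\},\qquad \mathcal D^\gamma=\mathcal D_1^\gamma+\dots+\mathcal D_m^\gamma,$$

where $V$ may depend on all variables. Elements of $\mathcal D^\gamma$ are uniformly $O(t^\gamma)$. The following lemma says that an error whose average over the faster players vanishes gains a factor $t^{-\delta}$.

**Lemma 3.2** *Let $0\le k\le m$, $g\in S^\gamma$ and $E_kg=0$. Then $a_k\mu g\in\mathcal D^{\gamma-\delta}$. In particular, for $k\ge1$ and $V\in S^\gamma$,*

$$\operatorname{div}_k(p_kE_kV)=0\quad\Longrightarrow\quad\operatorname{div}_k(a_k\mu V)\in\mathcal D^{\gamma-\delta}.\tag{7}$$

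*Proof* We use downward induction on $k$. For $k=m$ we have $g=0$.

For $k<m$, apply Lemma 2.2 at level $k+1$ with $\lambda=\alpha_k-\alpha_{k+1}-\delta$. It gives $W\in S^{\gamma-\delta}$, depending on $(t,z_{\le k+1})$, with

$$a_{k+1}\operatorname{div}_{k+1}(p_{k+1}W)=a_kp_{k+1}E_{k+1}g.$$

The difference $a_k\mu g-\operatorname{div}_{k+1}(a_{k+1}\mu W)$ has the form $a_{k+1}\mu g'$ with $g'\in S^\gamma$. Its integral over $z_{>k+1}$ vanishes, so $E_{k+1}g'=0$ and the induction hypothesis applies.

For (7), write $\operatorname{div}_k(\mu V)=\mu g$ with $g\in S^\gamma$. The integral of this function over $z_{>k}$ is $p_1\cdots p_{k-1}\operatorname{div}_k(p_kE_kV)=0$. Hence $E_kg=0$. □

Let $\mathcal P_t$ be the linear operator that takes the density of $z^t$ to that of $z^{t+1}$. Define

$$\mathcal Ru=\mu_{t+1}u_{t+1}-\mathcal P_t(\mu_tu_t),\qquad r_k=-s_k\nabla_kf-\epsilon_k^{-1}\nabla_k\ln\mu.$$

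We have $r_k\in S^0$. The gradient formula in Proposition 2.1 gives

$$E_kr_k=-s_k\nabla_kF_k-\epsilon_k^{-1}\nabla_k\ln p_k=0.\tag{8}$$

This identity is the link between the algorithm and the smoothing.

**Lemma 3.3** *Let $\gamma\le0$ and $u\in S^\gamma$, with $\int\mu u$ independent of $t$. For every $N$,*

$$\mathcal Ru\in\sum_{k=1}^m\operatorname{div}_k\big(a_k\mu(r_ku-\epsilon_k^{-1}\nabla_ku)\big)+\mathcal D^{\gamma-\delta}+O(t^{-N}),$$

*where the last term is uniform in $z$.*

*Proof* Put $\rho=\mu u$. We have $\mu_{t+1}/\mu_t\in1+S^{-1}$ and $u_{t+1}-u_t\in S^{\gamma-1}$. Hence $\rho_{t+1}-\rho_t=a_0\mu g$ with $g\in S^\gamma$ and $E_0g=0$. By Lemma 3.2 this difference belongs to $\mathcal D^{\gamma-\delta}$. It remains to treat $\rho-\mathcal P_t\rho$.

Let $\Delta(z)$ be the random increment in step 4. Using multi-indices $\nu$, write

$$\mathcal P_t\rho=\sum_{|\nu|<R}\frac{(-1)^{|\nu|}}{\nu!}\partial_z^\nu\big(\rho\,\mathbb E\Delta^\nu\big)+e.\tag{9}$$

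Since $\mathbb E|\Delta|^R=O(t^{-R\alpha_m/2})$, Taylor's formula for $\exp(-\mathrm i\,l\cdot\Delta)$ bounds the Fourier coefficients of $e$:

$$|\hat e(l)|\le t^{-R\alpha_m/2+o(1)}|l|^R.$$

The deterministic part of step 4 is a diffeomorphism tending to the identity in $C^\infty$, and $\mathcal P_t\rho$ is a Gaussian convolution of the image of $\rho$ under this map. So every $z$-derivative of $e$ is at most $t^{o(1)}$. Consequently $|\hat e(l)|\le t^{o(1)}|l|^{-R-2n-2}$ for $l\ne0$. Take the geometric mean of the two bounds and sum over $l$. This gives $\sup|e|\le t^{-R\alpha_m/4+o(1)}$, which is $O(t^{-N})$ for large $R$.

Each moment $\mathbb E\Delta^\nu$ is a polynomial in the means and variances of the coordinates occurring in $\nu$. For coordinates in block $k$, these quantities belong to $S^{-\alpha_k}$. The monomials with a single factor contribute

$$\sum_k\operatorname{div}_k\big(a_k(-s_k\rho\nabla_kf-\epsilon_k^{-1}\nabla_k\rho)\big)$$

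to $\rho-\mathcal P_t\rho$, which is the sum in the statement. A monomial with at least two factors belongs to $S^{-\alpha_k-\alpha_m}$ for some block $k$ occurring in $\nu$. Taking one derivative in that block outside shows that its contribution to (9) belongs to $\mathcal D_k^{\gamma-\alpha_m}\subset\mathcal D^{\gamma-\delta}$. □

**Proposition 3.4** *For every $N$ there is $u\in1+S^{-\delta}$ with $\int\mu u=1$ and $\sup|\mathcal Ru|=O(t^{-N})$.*

*Proof* We work modulo terms that are $O(t^{-N})$. By Lemma 3.3, (7) and (8), we have $\mathcal R1\in\mathcal D^{-\delta}$.

Suppose that, for some $\gamma\le-\delta$ and $1\le k\le m$,

$$\mathcal Ru\in\mathcal D_1^\gamma+\dots+\mathcal D_k^\gamma+\mathcal D^{\gamma-\delta}.\tag{10}$$

Let $\operatorname{div}_k(a_k\mu V)$ be the term in $\mathcal D_k^\gamma$. Lemma 2.3 gives $h\in S^\gamma$, depending on $(t,z_{\le k})$, with

$$\operatorname{div}_k\big(p_k(E_kV-\epsilon_k^{-1}\nabla_kh)\big)=0,\qquad\int\mu h=0.$$

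Apply Lemma 3.3 to $h$, and consider the term with index $j$.

- For $j<k$ it belongs to $\mathcal D_j^\gamma$.
- For $j\ge k$ we have $E_j(r_jh)=hE_jr_j=0$. By (7), the part containing $r_jh$ belongs to $\mathcal D^{\gamma-\delta}$.
- For $j>k$ we have $\nabla_jh=0$.

The only remaining part combines with the term containing $V$ to give $\operatorname{div}_k\big(a_k\mu(V-\epsilon_k^{-1}\nabla_kh)\big)$. This belongs to $\mathcal D^{\gamma-\delta}$ by (7). Hence $u+h$ satisfies (10) with $k-1$ in place of $k$.

Thus $m$ corrections move the error from $\mathcal D^\gamma$ to $\mathcal D^{\gamma-\delta}$. Starting from $u=1$, finitely many repetitions move it to $\mathcal D^{-N}$. Every correction belongs to $S^{-\delta}$ and has mean zero. □

We can now prove the main result.

**Theorem 3.5** *Let $f\in C^\infty(Z)$, assume (1), and let $\delta$ satisfy (6). The density $\rho_t$ of the iterate $z^t$ of Algorithm 1 satisfies*

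$$\sup_{z\in Z}\left|\frac{\rho_t(z)}{\mu_t(z)}-1\right|=O(t^{-\delta}),\tag{11}$$

*uniformly in the starting point. Consequently the algorithm solves $f$, and $f(z^t)\to\Phi_0$ in probability. For $0<\ell<\max\Phi_1-\Phi_0$,*

$$\mathbb P\big(\Phi_1(z_1^t)>\Phi_0+\ell\big)=t^{-c_1\ell+o(1)}.\tag{12}$$

*Proof* Fix $N>2(n+K+2)$. By Proposition 3.4 and $\mu\ge t^{-K}$, there are probability densities $\hat\rho_t=\mu_tu_t$, with $u\in1+S^{-\delta}$, such that $\rho^+:=\mathcal P_t\hat\rho_t$ satisfies

$$|\rho^+/\hat\rho_{t+1}-1|\le t^{-N}.\tag{13}$$

Both $\hat\rho_t/\mu_t$ and $\rho^+/\mu_t$ tend uniformly to one. Put

$$v=\rho_t/\hat\rho_t,\qquad w=\rho_{t+1}/\rho^+,\qquad X_t=\operatorname{Var}_{\hat\rho_t}(v).$$

For each fixed large $t$, the number $X_t$ is bounded uniformly in the starting point, because the transition densities are bounded.

Let $z$ have density $\hat\rho_t$, and obtain $z'$ from $z$ by one step with noise $\xi$. Then $w(z')=\mathbb E[v(z)\mid z']$, so

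$$X_t=\operatorname{Var}_{\rho^+}(w)+\mathbb E\operatorname{Var}(v(z)\mid z').\tag{14}$$

We bound the last term from below. Extend all functions periodically. Let $T$ be the deterministic part of step 4, and let $G$ be the density of $(\sigma_k\xi_k)_k$ on $\mathbb R^n$. Then

$$w(z')\rho^+(z')=\int_{\mathbb R^n}v(z)\hat\rho_t(z)G(z'-T(z))\,dz,$$

and the same formula without $v$ gives $\rho^+(z')$. Differentiating the quotient yields

$$\sigma_k\nabla_kw(z')=-\mathbb E[(v(z)-w(z'))\xi_k\mid z'].$$

The Jacobian of $T$ is at least $1/2$, so a change of variables gives

$$\rho^+(z')\,\mathbb E[e^{|\xi|^2/4}\mid z']\le C\sup\hat\rho_t.$$

By Jensen's inequality, $\mathbb E[|\xi|^2\mid z']\le C\ln t$. Cauchy–Schwarz now gives

$$\sum_k\sigma_k^2|\nabla_kw(z')|^2\le C\ln t\ \operatorname{Var}(v(z)\mid z').$$

Integrate this against $\rho^+$. Since $\sigma_k^2\ge a_k/(C\ln t)$ and $\rho^+$ is comparable to $\mu_t$, Lemma 3.1 implies

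$$\mathbb E\operatorname{Var}(v(z)\mid z')\ge t^{-1+\delta/2}\operatorname{Var}_{\rho^+}(w).\tag{15}$$

By (13),

$$1+X_{t+1}=\int\frac{\rho_{t+1}^2}{\hat\rho_{t+1}}\le(1+t^{-N})\big(1+\operatorname{Var}_{\rho^+}(w)\big).$$

Combining this with (14) and (15), we obtain for large $t$

$$X_{t+1}\le\frac{1+t^{-N}}{1+t^{-1+\delta/2}}X_t+t^{-N}\le\Big(1-\frac Nt\Big)X_t+t^{-N}.$$

Hence $(t+1)^NX_{t+1}\le t^NX_t+2$, and $X_t=O(t^{1-N})$.

The kernel of $\mathcal P_t$ is at most $t^n$. Therefore

$$\sup|\rho_{t+1}-\rho^+|\le t^n\|\rho_t-\hat\rho_t\|_{L^1}\le t^nX_t^{1/2}=O(t^{-K-1}).$$

Dividing by $\mu_{t+1}$ and using (13) gives (11) with the bound $t^{-\delta+o(1)}$. The inequalities in (6) are strict, so we may run the argument with a slightly larger $\delta$. This proves (11).

The remaining statements follow from Proposition 2.1(ii). For (12), note that the $z_1$-marginal of $\mu$ is $p_1$, and that the open set $\{\ell<U_1<\ell+\eta\}$ is nonempty for every $\eta>0$. □

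**Corollary 3.6** *If $1>\alpha_1>\dots>\alpha_m>0$ and all $\theta_k<1$, then Algorithm 1 solves every $f\in C^\infty(Z)$.*

*Proof* All $c_k$ vanish, so (1) holds. □

## 4 Sharpness of the cooling condition

We first consider the outer player. Call $x^\circ\in Z_1$ a *trap of depth $D$* if it is not a global minimizer of $\Phi_1$, but is the unique minimizer of $\Phi_1$ on its connected component of $\{\Phi_1<\Phi_1(x^\circ)+D\}$.

**Proposition 4.1** *Suppose that (1) holds for $k\ge2$, that $x^\circ$ is a trap of depth $D$, and that $1-\alpha_1<c_1D$. From every starting point there is a positive probability that $z_1^t$ lies in the component of $x^\circ$ for all large $t$. In particular, Algorithm 1 does not solve $f$.*

*Proof* We modify $f$ outside the trap so that Theorem 3.5 applies. Normalize $\Phi_1(x^\circ)=0$ and put $H=(1-\alpha_1)/c_1$, so that $0<H<D$. Take a small $\eta>0$ with $H+3\eta<D$, and let $A$ be the component of $\{\Phi_1<H+3\eta\}$ containing $x^\circ$.

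Choose a smooth $\chi:Z_1\to[0,1]$, supported in $A$ and equal to one on the compact set $A\cap\{\Phi_1\le H+2\eta\}$. Set

$$\tilde f=\chi f+(1-\chi)(H+3\eta).$$

For $k\ge1$ its value functions are $\tilde\Phi_k=\chi\Phi_k+(1-\chi)(H+3\eta)$. Thus $\tilde d_k\le d_k$ for $k\ge2$, and $0\le\tilde\Phi_1\le H+3\eta$.

From a point with $\tilde\Phi_1\ge4\eta$, any path to $x^\circ$ climbs at most $H-\eta$. The points with $\tilde\Phi_1<4\eta$ lie in $A$ and satisfy $\Phi_1<4\eta$. By uniqueness of $x^\circ$, for small $\eta$ they lie in a fixed ball about $x^\circ$ on which $\tilde\Phi_1=\Phi_1\le H/2$. Hence $\tilde d_1<H$, and $\tilde f$ satisfies (1). By Theorem 3.5, its iterates satisfy

$$\mathbb P\big(\tilde\Phi_1(\tilde z_1^t)>H+\eta\big)\le t^{-(1-\alpha_1)-c_1\eta+o(1)}.$$

Let $\zeta=\frac12\min\{\alpha_1,c_1\eta\}$, and consider times $t_{l+1}=t_l+\lceil t_l^{\alpha_1-\zeta}\rceil$. The interval $[t,2t]$ contains $O(t^{1-\alpha_1+\zeta})$ of them, so these probabilities are summable along $(t_l)$.

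Between $t_l$ and $t_{l+1}$, the total drift and the total noise variance of $\tilde z_1$ are $O(t_l^{-\zeta})$. By the Gaussian maximal inequality and the Borel–Cantelli lemma, the largest displacement in this interval tends to zero almost surely. Therefore, almost surely, $\tilde\Phi_1(\tilde z_1^t)<H+2\eta$ for all large $t$.

The open set $\{\tilde\Phi_1<H+2\eta\}$ lies in $A$, and $\tilde f=f$ when $z_1$ belongs to it. So there are a time $t_0\ge3$ and a set of states of positive measure from which the original iteration, started at time $t_0$, remains in this open set forever with positive probability. The density of $z^{t_0}$ is positive everywhere, which completes the proof. □

The inner inequalities prevent a different failure. If a player cannot change wells before the preceding player moves, the preceding player exploits the outdated reply and leaves the solution.

**Proposition 4.2** *Let $2\le k\le m$ and $D>0$. Suppose that $\alpha_{k-1}-\alpha_k<c_kD$ or that $\alpha_{k-1}=\alpha_k$. Let $x$ and $y$ be the first coordinates of $z_{k-1}$ and $z_k$. For every sufficiently small $\kappa>0$, Algorithm 1 does not solve*

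$$f=s_{k-1}\big(D\cos^2y+\kappa\cos y\sin x\big).$$

*This function has $d_{k-1}=\kappa$ and $d_k=D$, and its other depths are zero.*

*Proof* The expression in brackets is maximized over $y$, with maximum $D+\kappa|\sin x|$. This gives $d_{k-1}=\kappa$ and $Z^*=\{\sin x=\sin y=0\}$. For $\kappa<2D$, the depth in $y$ is $D(1-\kappa|\sin x|/(2D))^2$, so $d_k=D$.

Choose $y_1\in(0,\pi/2)$ and $D'\in(0,D)$. If $\alpha_{k-1}>\alpha_k$, choose them so that $\alpha_{k-1}-\alpha_k<c_kD'\sin^2y_1$. Take $\kappa$ so small that

$$D'':=D-\frac{\kappa}{2\cos y_1}>D'.$$

Let $t'$ be the first integer with $\sum_{\tau=t}^{t'-1}a_{k-1}(\tau)\ge1/(2\kappa)$. Then $t'-t=O(t^{\alpha_{k-1}})$.

We show that, for a small fixed $\eta>0$, an iterate within $\eta$ of $Z^*$ at time $t$ is farther than $\eta$ from $Z^*$ at time $t'$, with probability tending uniformly to one. This rules out convergence in probability. By the symmetries $(x,y)\mapsto(x+\pi,y+\pi)$ and $(x,y)\mapsto(\pi-x,y)$, we may assume that $|x|,|y|\le\eta$ at time $t$.

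First we show that $y$ stays in its well. Put $\lambda=D'\epsilon_k(t)$. At time $\tau\ge t$, the increment of $y$ is $\Delta=ab+\sigma\xi$, where $a=a_k(\tau)$, $\xi$ is standard normal, and

$$b=-\sin y\,(2D\cos y+\kappa\sin x),\qquad \lambda\sigma^2\le2D'a.$$

For $|y|\le y_1$ we have $b\sin2y\le-D''\sin^22y$. Also

$$\sin^2(y+\Delta)-\sin^2y\le\Delta\sin2y+2a^2b^2+2\sigma^2\xi^2.$$

Use the identity $\mathbb Ee^{p\xi+q\xi^2}=(1-2q)^{-1/2}e^{p^2/(2-4q)}$ and the bound $\lambda a\le1$. They give

$$\ln\mathbb E\exp\big(\lambda\sin^2(y+\Delta)-\lambda\sin^2y\big)\le-\lambda a(D''-D')\sin^22y+Ca.$$

For large $t$, the right side is negative when $\eta\le|y|\le y_1$. When $|y|\le\eta$, the expected increase of $e^{\lambda\sin^2y}$ is at most $2Cae^{\lambda\eta^2}$.

The probability of a step longer than $\pi-2y_1$ between $t$ and $t'$ tends to zero. Without such a step, $\sin^2y\ge\sin^2y_1$ at the first exit from $[-y_1,y_1]$. By optional stopping, the probability of an exit by time $t'$ is at most

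$$\big(1+O(t^{\alpha_{k-1}-\alpha_k})\big)e^{-\lambda(\sin^2y_1-\eta^2)}+o(1).$$

For small $\eta$, this tends to zero.

The drift of $x$ in one step is $-a_{k-1}\kappa\cos y\cos x$. The absolute values of these drifts sum to at most $1/2+o(1)$. The accumulated noise has variance $O(1/\epsilon_{k-1}(t))$, so its maximum over the interval tends to zero in probability. Thus, with probability tending to one, $|x|\le1$ and $|y|\le y_1$ throughout, and at time $t'$

$$-1\le x\le2\eta-\tfrac12\cos y_1\cos1.$$

For small $\eta$ the right side is less than $-\eta$, as required. □

**Theorem 4.3** *Fix the smoothing parameters (2).*

(a) *Let $D_1,\dots,D_m>0$, and consider the class of all $f\in C^\infty(Z)$ with $d_k\le D_k$ for every $k$. Algorithm 1 solves every member if $\alpha_{k-1}-\alpha_k>c_kD_k$ for all $k$. It fails on some member if $\alpha_{k-1}-\alpha_k<c_kD_k$ for some $k$. Exponents $\alpha_k\in(0,1)$ that solve the whole class exist if and only if*

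$$\sum_{k=1}^mc_kD_k<1.$$

(b) *Suppose that $c_2=\dots=c_m=0$ and that distinct local minimizers of $\Phi_1$ have distinct values. Exponents $1>\alpha_1>\dots>\alpha_m>0$ with which Algorithm 1 solves $f$ exist if and only if $c_1d_1<1$.*

*Proof* (a) Sufficiency is Theorem 3.5. If an inequality with $k\ge2$ is reversed, use Proposition 4.2 with $D=D_k$ and $\kappa\le D_{k-1}$. If the first is reversed, let $f$ be a function of $z_1$ alone, with depth at most $D_1$ and a trap of depth greater than $(1-\alpha_1)/c_1$. For example, take a double well of depth $D_1$ with unequal minima in the first coordinate, and add $1-\cos$ of each other coordinate. Then apply Proposition 4.1 with $m=1$.

The differences $\alpha_{k-1}-\alpha_k$ sum to $1-\alpha_m<1$. They can all be chosen larger than $c_kD_k$ when $\sum_kc_kD_k<1$. Otherwise one of them is strictly smaller than $c_kD_k$.

(b) If $c_1d_1<1$, choose $\alpha_1<1-c_1d_1$ and apply Theorem 3.5. If $c_1d_1\ge1$, then for any $\alpha_1$ there is $D$ with $(1-\alpha_1)/c_1<D<d_1$. By the definition of depth, there is a point $x$ whose component of $\{\Phi_1<\Phi_1(x)+D\}$ does not contain the global minimizer. The minimum of $\Phi_1$ over this component is attained at a local minimizer, which is unique by assumption. It is a trap of depth $D$, and Proposition 4.1 applies. □

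## 5 Finite problems and an example

Consider the problem of [1] on a compact box $X$,

$$\min_{x\in X}\Phi(x),\qquad\Phi(x)=\max_{i\in I}\min_{j\in J}f_{i,j}(x),$$

with $C^\infty$ functions $f_{i,j}$. Write $x=x(z_1)$, parametrizing each side of the box by an affine function of a cosine.

Choose smooth partitions of unity $(\varphi_i)_{i\in I}$ and $(\psi_j)_{j\in J}$ on the circle. We require that each member attains the value one, and that at most two members of each partition are nonzero at any point. Let $\Lambda$ be an upper bound for all $|f_{i,j}-f_{i',j}|$ on $X$, and set

$$f(z_1,z_2,z_3)=\sum_{i,j}\varphi_i(z_2)\psi_j(z_3)f_{i,j}(x(z_1))-\Lambda\Big(1-\sum_i\varphi_i(z_2)^2\Big).\tag{16}$$

**Proposition 5.1** *For the function (16) we have $\Phi_1(z_1)=\Phi(x(z_1))$. With any schedule from Corollary 3.6, $x(z_1^t)$ converges in probability to the set of global minimizers of $\Phi$ on $X$. Each iteration evaluates at most four of the $f_{i,j}$ and their gradients.*

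*Proof* The minimum of (16) over $z_3$ is

$$\min_j\sum_i\varphi_if_{i,j}-\Lambda\Big(1-\sum_i\varphi_i^2\Big).$$

Let $\varphi_l$ be the largest weight. Then $\sum_i\varphi_if_{i,j}\le f_{l,j}+\Lambda(1-\varphi_l)$ and $\sum_i\varphi_i^2\le\varphi_l$. So this minimum is at most $\min_jf_{l,j}$, with equality when $\varphi_l=1$. Maximizing over $z_2$ proves the identity, and Corollary 3.6 gives convergence. A nonnegative smooth weight has zero derivative wherever it vanishes, which proves the last statement. □

*Example 1* The example in [1] has

$$f_{1,1}=10x^2-15,\qquad f_{1,2}=(x+2)^2+3,\qquad f_{1,3}=10(x-6)^2-10,$$

$$f_{2,1}=2x^2-5,\qquad f_{2,2}=(3x-15)^2-10,\qquad f_{2,3}=x.$$

Take $X=[-10,8]$, which contains both starting points used there, and $x=-1+9\cos z_1$. The global minimum is approximately $-7.63$, at $x\approx5.513$. The run in [1] that starts from $-10$ ends at $x=0$, where $\Phi=-5$.

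The highest point between these two minimizers is

$$\bar x=\frac{124-\sqrt{3028}}{18},\qquad\Phi(\bar x)=(\bar x+2)^2+3\approx37.01.$$

On $[-10,\bar x]$ we have $\Phi\ge-5$, with equality only at zero. Moving right from a point $x\le\bar x$, the objective never exceeds $\max\{\Phi(x),\Phi(\bar x)\}$. Moving right from $x\ge\bar x$, it never exceeds $\max\{\Phi(x),30\}$. On the circle, the two copies of the global minimizer are joined through $x=8$, where $\Phi=30$. Hence

$$d_1=\Phi(\bar x)+5\approx42.01.$$

Since $\Phi(-10)=67>\Phi(\bar x)$, each copy of $x=0$ is a trap of depth $d_1$.

Let $\epsilon_1=c\ln t$, $\epsilon_2=\epsilon_3=\sqrt{\ln t}$ and $1>\alpha_1>\alpha_2>\alpha_3>0$. If $c<(1-\alpha_1)/d_1$, Theorem 3.5 shows that $x(z_1^t)$ converges in probability to the global minimizer from every starting point. If $c>(1-\alpha_1)/d_1$, Proposition 4.1 shows that with positive probability it eventually stays in the well of $x=0$ forever.
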